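# Optimal Decay Rates of Linear Time-Invariant Feedback for Hyperbolic PIDE-ODE Systems with an Uncertain and Arbitrarily Large Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order hyperbolic partial integro-differential equation (PIDE) driving an ordinary differential equation (ODE) through a distributed interconnection can be stabilized exponentially when its input delay is known. Here the constant delay is only known to lie in $[D,D+h]$, and we seek the best decay rate that one linear time-invariant controller can guarantee. We assume that the cascade is stabilizable, that the input reaches the ODE, and that a nonzero open-loop mode lies in the closed right half-plane. We also take $D\ge D_0>0$, where either $D_0$ exceeds the transport time or the recycle coefficient is nonzero at the actuated end. As $h\to0$, uniformly in $D$, the best rate is within $o(1/D)$ of the value $\sigma$ at which $h\gamma(D,\sigma)$ reaches $4$, unless an uncontrollable mode is slower. Here $\gamma$ is the norm of an explicit finite matrix. A finite-dimensional controller with one scalar measurement attains this rate to the same accuracy. For controllable plants satisfying a nondegeneracy condition, the best rate is expanded up to $o(1)$. Finally, two admissible delay values impose no limit on the rate, whereas three impose the same limit as an interval, up to $O(1/D)$.

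**Index Terms.** Hyperbolic PIDE-ODE system, uncertain input delay, optimal decay rate, analytic interpolation, boundary control.

## I. Introduction

Transport processes often act on lumped dynamics through their whole spatial profile, and their actuators are often delayed. Krstic and Smyshlyaev [2] developed backstepping for first-order hyperbolic PIDEs and for actuator delays. Forwarding transformations for distributed actuator effects appear in [3], and concurrent input and state delays are treated in [4].

Cao, Xu and Liu [1] combine backstepping and forwarding for a PIDE-ODE cascade with distributed interconnection. Their main theorem gives exponential stability for every *known* constant input delay, under a stabilizability assumption. Their kernels must be recomputed when the delay changes, and they leave uncertain delays for future work.

Predictor and backstepping controllers are known to tolerate a sufficiently small delay mismatch [5], [6]. These results analyze a given controller and do not identify the best one. Large uncertainty can be handled by adaptation [7], [8] or, for finite-dimensional plants, by periodic feedback [9]. Those controllers are not linear time-invariant (LTI).

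The closest work on the limits of LTI control concerns the delay margin of rational plants. Middleton and Miller [10] proved upper bounds, including the tight value $2/p$ for a single unstable real pole $p$ and delays starting from zero. Further upper bounds appear in [11], and lower bounds by analytic interpolation in [12], [13]. These bounds concern stability without a prescribed rate, and in general they do not match. A prescribed rate raises a further difficulty for a PIDE, because the number of modes to be moved can grow exponentially with the rate.

This paper extends the main theorem of [1] to an uncertain delay and finds the optimal rate for small uncertainty. It makes three contributions, under Assumptions 1 and 2 below.

First, for delays in $[D,D+h]$, we determine the best LTI rate up to $o(1/D)$ as $h\to0$ (Theorem 1). The result is uniform in $D\ge D_0$, provided that $m(1)\ne0$ or $D_0>1/\lambda$, in the notation of (1). The upper bound applies to controllers of any order, finite or infinite.

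Second, for fixed $D$, a controllable plant and a nondegeneracy condition, we expand the best rate up to $o(1)$ (Theorem 2). Its leading term is $\log(1/h)/(D+1/\lambda)$. Its constant term involves $m(1)$, the coefficient responsible for the kernel jumps in [1].

Third, we treat arbitrary compact sets of delays. Two values cost nothing (Proposition 2). For three or more values and $D\to\infty$, the sharp threshold is given by a conformal radius of the set (Theorem 3).

Several tools are borrowed. Conformal mapping followed by interpolation is the gain-margin method of Khargonekar and Tannenbaum [14]. The link between simultaneous stabilization and omitted values, and the contrast between two and three plants, are discussed by Blondel [15]. Our task is to make these ideas sharp when the omitted set moves with frequency and the interpolation nodes proliferate.

Section II formulates the problem. Section III contains the design and the matching limitation. Section IV gives an example, and Section V concludes.

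**Notation.** $\|\cdot\|$ is the Euclidean, $L^2$ or induced norm, and a hat denotes a Laplace transform. We write $\sigma_+=\max\{\sigma,0\}$, $\mathbb D=\{|z|<1\}$ and $\mathbb C_\sigma=\{\operatorname{Re}s>-\sigma\}$. A function is *real* if $F(\bar s)=\overline{F(s)}$.

## II. Problem Formulation

The plant is that of [1], with an actuator disturbance $d$ added:

$$\dot X(t)=AX(t)+\int_0^1\mathcal B(x)u(x,t)\,dx,\tag{1a}$$

$$u_t(x,t)=\lambda u_x(x,t)+m(x)u(0,t)+\int_0^xf(x,y)u(y,t)\,dy,\tag{1b}$$

$$u(1,t)=w(t):=U(t-\tau)+d(t).\tag{1c}$$

Here $X\in\mathbb R^n$, $\lambda>0$, $\mathcal B$ is continuous, and $m,f$ are $C^1$. Put $\mathcal X=(X,u)$. The delay line has state $v(x,t)=U(t+\tau x-\tau)$, $0\le x\le1$. The constant delay is unknown and satisfies

$$\tau\in D+hE,\tag{2}$$

where $D,h>0$ are known and $E\subset[0,1]$ is a known compact set containing $0$ and $1$. The main case is $E=[0,1]$.

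A *controller* is a causal LTI law, independent of $\tau$, that produces $U$ from $\mathcal X$ and from past values of $U$. We require only that, for zero initial data, $\hat U=-L\hat w$ for some $L$ holomorphic on a right half-plane.

**Definition 1.** A rate $\sigma\in\mathbb R$ is *achievable* if one controller has the following properties for every $\tau$ in (2).

- (a) If $d=0$, then $e^{\sigma t}\mathcal X(t)\to0$ for every initial plant state.
- (b) For zero initial data, the map $e^{\sigma t}d\mapsto e^{\sigma t}(\mathcal X,U)$ is bounded on $L^2(0,\infty)$.

The supremum of the achievable rates is denoted by $\sigma^*=\sigma^*(D,h,E)$.

**Remark 1.** The controller class contains the law of [1], designed for any nominal delay. Properties (a) and (b) hold whenever a well-posed closed loop is exponentially stable with a rate larger than $\sigma$. Negative rates describe growth.

The controllers constructed below are finite-dimensional:

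$$\dot\xi=A_c\xi+B_cY,\qquad U=C_c\xi,\qquad Y=c_X^\top X+\int_0^1c_u(x)u(x,t)\,dx,\tag{3}$$

with $c_u\in L^2(0,1)$. We say that $\sigma$ is *realized* if a controller (3) achieves it and, for $d=0$,

$$\Psi(t)\le\tilde c\,e^{-2\sigma t}\Psi(0),\qquad \Psi=\|X\|^2+\|u\|^2+\|v\|^2+\|\xi\|^2,\tag{4}$$

with $\tilde c$ independent of the initial state and of $\tau$ in (2). This is the estimate of [1, Theorem 4], with the controller state included.

## III. Main Results

### A. Reduction to an Interpolation Problem

We use two transformations from [1], [2]. By [1, Theorem 1], the problem

$$\lambda g'(x)=\mathcal B(x)-Ag(x)+\int_x^1g(y)f(y,x)\,dy,\qquad g(1)=0,$$

has a unique $C^1$ solution. The variable $Z=X+\int_0^1gu\,dx$ then satisfies

$$\dot Z=AZ+Bu(0,t),\qquad B=\int_0^1gm\,dx-\lambda g(0).\tag{5}$$

The backstepping transformation of [1, Theorem 2] with zero ODE gain has the inverse $u=\alpha+\int_0^xH(x,y)\alpha(y,t)\,dy$. Here $H$ is $C^1$ and $\lambda H(x,0)=-m(x)$. In these boundedly equivalent coordinates,

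$$\dot Z=AZ+B\alpha(0,t),\qquad\alpha_t=\lambda\alpha_x,\qquad\alpha(1,t)+\int_0^1H(1,y)\alpha(y,t)\,dy=w(t).\tag{6}$$

Let $\mathfrak a$ be the characteristic polynomial of the controllable part of $(A,B)$, and let $\nu=\deg\mathfrak a$. With $\ell(r)=\lambda H(1,1-\lambda r)$, define

$$\varphi(s)=1+\int_0^{1/\lambda}\ell(r)e^{-sr}dr,\qquad\Delta(s)=\mathfrak a(s)\varphi(s).\tag{7}$$

Since $\ell(1/\lambda)=-m(1)$, integration by parts gives

$$s(\varphi(s)-1)=m(1)e^{-s/\lambda}+\ell(0)+\int_0^{1/\lambda}\ell'(r)e^{-sr}dr.\tag{8}$$

Thus $\Delta$ has finitely many zeros in each $\mathbb C_\sigma$. Let $-\sigma_u$ be the largest real part of an uncontrollable eigenvalue of $(A,B)$, with $\sigma_u=\infty$ if there is none.

**Assumption 1.** The pair $(A,B)$ is stabilizable, that is, $\sigma_u>0$.

**Assumption 2.** $B\ne0$, and $\Delta$ has a nonzero zero in the closed right half-plane.

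Assumption 1 is that of [1]. Assumption 2 is needed only for Lemma 3 and Theorems 1–3. Under it, let $\beta\ge0$ be the largest real part of a zero of $\Delta$, and fix a zero $p_*\ne0$ with $\operatorname{Re}p_*=\beta$.

For a function $T$ and $\theta\in E$, put

$$W=hsT,\qquad e_\theta(z)=\int_0^\theta e^{-zr}dr,\qquad\chi_\theta=1-(1-e^{-hs\theta})T=1-e_\theta(hs)W.\tag{9}$$

Call $T$ *admissible on* $\mathbb C_\sigma$ if:

- $T$ and $(1-T)/\Delta$ are holomorphic on $\mathbb C_\sigma$;
- $T(s)=O(e^{-Ds})$ as real $s\to+\infty$;
- no $\chi_\theta$, $\theta\in E$, vanishes in $\mathbb C_\sigma$.

**Lemma 1.** (i) If $\sigma$ is achievable, then $\sigma<\sigma_u$ and an admissible $T$ exists on $\mathbb C_\sigma$.

(ii) Let $\sigma\le\sigma_u$. Suppose that $T$ is real and admissible on $\mathbb C_\sigma$, and that $e^{Ds}T(s)\to0$ as $|s|\to\infty$ in $\mathbb C_\sigma$. Then every rate smaller than $\sigma$ is realized.

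*Proof.* See Appendix A. ∎

The *nodes* at rate $\sigma$ are the zeros $p_1,\dots,p_N$ of $s\Delta(s)$ in $\mathbb C_\sigma$, repeated by multiplicity. We write $F\equiv G$ if $F-G$ vanishes at the nodes, with multiplicity. An admissible $T$ gives $W\equiv hs$. Define

$$b_j=\sqrt{2(\operatorname{Re}p_j+\sigma)},\qquad (J_\sigma)_{jl}=\begin{cases}p_j,&j=l,\\ b_jb_l,&j<l,\\0,&j>l,\end{cases}\tag{10}$$

and

$$\gamma(D,\sigma)=e^{D\sigma}\big\|J_\sigma e^{DJ_\sigma}\big\|,\tag{11}$$

with $\gamma=0$ if there are no nodes.

**Lemma 2.** (i) If $G$ is holomorphic near the nodes, then

$$\|G(J_\sigma)\|=\min\Big\{\sup_{\mathbb C_\sigma}|F|:\ F\in H^\infty(\mathbb C_\sigma),\ F\equiv G\Big\}.\tag{12}$$

The minimizer is rational, and it is real if $G$ is real.

(ii) The function $e^{-D\sigma}\gamma$ is nondecreasing in $\sigma$, and $\gamma$ is nondecreasing in $D$. Each node satisfies $\gamma\ge|p_j|e^{D(\operatorname{Re}p_j+\sigma)}$.

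(iii) $\|J_\sigma\|\le C(1+\sigma_+)e^{\sigma_+/\lambda}$, where $C$ depends only on the plant.

(iv) Let $R\ge2\|J_\sigma+\sigma I\|$. If $F$ is holomorphic near the closed half-disc $\{|s+\sigma|\le R,\ \operatorname{Re}s\ge-\sigma\}$, then

$$\|F(J_\sigma)\|\le\sup_{\text{diameter}}|F|+\frac{4\|J_\sigma+\sigma I\|}{R}\sup_{\text{arc}}|F|.\tag{13}$$

*Proof.* (i) The matrix $M=J_\sigma+\sigma I$ has its spectrum in the open right half-plane, and $M+M^*=bb^*$. Its Cayley transform is therefore a contraction with spectrum in $\mathbb D$ and rank-one defect. Such a matrix is unitarily equivalent to the compressed shift of the Blaschke product whose zeros are its eigenvalues [17]. Sarason's theorem [16] states that the norm of a function of this compressed shift is the least norm of an interpolant. The minimizer is unique and is a multiple of a finite Blaschke product. Uniqueness gives reality.

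(ii) Restricting an interpolant to a smaller half-plane gives the first claim. By (12), $\|e^{-tM}\|\le1$ for $t\ge0$, which gives the second. The third is the spectral radius bound.

(iii) By (8), all nodes satisfy $|p_j|\le Ce^{\sigma_+/\lambda}$. Since $\Delta$ has exponential type, Jensen's formula gives $N\le C'e^{\sigma_+/\lambda}$. The real parts of the nodes are bounded above, and $\|J_\sigma\|\le\max_j|p_j|+\sum_jb_j^2$.

(iv) We use a positive-kernel argument in the spirit of [18]. Put $\zeta=s+\sigma$. The matrix $(\zeta+M^*)^{-1}$ is holomorphic on the half-disc, so

$$F(J_\sigma)=\frac1{2\pi i}\oint F\,\big[(\zeta-M)^{-1}-(\zeta+M^*)^{-1}\big]d\zeta=\frac1{2\pi i}\oint F\,(\zeta-M)^{-1}bb^*(\zeta+M^*)^{-1}d\zeta .$$

The arc contributes at most the last term of (13). The diameter contributes $\int_{-R}^RF\,\mathcal P\,d\omega$, where

$$\mathcal P(\omega)=\tfrac1{2\pi}(i\omega-M)^{-1}bb^*\big((i\omega-M)^{-1}\big)^*\ge0 .$$

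Taking $F=1$ and $R\to\infty$ shows that $\int_{\mathbb R}\mathcal P\,d\omega=I$. This gives (13). ∎

Let $k$ be the causal function with $\hat k=1/\Delta$.

**Lemma 3.** Let Assumption 2 hold and $m(1)\ne0$. For fixed $D>0$ and $\sigma\to\infty$,

$$\gamma(D,\sigma)=\big(|m(1)k(D)|+o(1)\big)(2\sigma)^{\nu-1}e^{\sigma(D+1/\lambda)}.\tag{14}$$

Moreover, $k(D)\neq0$ for all small $D>0$.

*Proof.* See Appendix B. ∎

We also use a standard consequence of the Phragmén–Lindelöf principle.

**(PL)** Suppose that $F$ is holomorphic, $|F|\le c$ on $\mathbb C_\sigma$, and $F(s)=O(s^je^{-Ds})$ for some $j$ as real $s\to+\infty$. Then $|F(s)|\le ce^{-D(\operatorname{Re}s+\sigma)}$ on $\mathbb C_\sigma$.

### B. Covering-Map-Based Controller Design

For small $hs$ we have $\chi_\theta\approx1-\theta W$. This suggests keeping $W$ in the domain

$$\Omega=\{z\in\mathbb C:\ \theta z\ne1\text{ for all }\theta\in E\}.$$

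If $E$ has at least three points, $\Omega$ omits at least two points. It then has a universal covering map $\Phi:\mathbb D\to\Omega$ with

$$\Phi(0)=0,\qquad\varrho=\varrho(E):=\Phi'(0)>0 .$$

This map is real. Since $\mathbb D\subset\Omega$, it has an inverse branch $\Phi^{-1}$ on $\mathbb D$ with $\Phi^{-1}(0)=0$. This branch satisfies $|\Phi^{-1}(z)|\le|z|$ and $\Phi^{-1}(z)=(z/\varrho)(1+O(z))$.

For $E=[0,1]$, the map $\Phi(z)=4z/(1+z)^2$ is injective, and $\varrho=4$. For $E=\{0,\frac12,1\}$, the hyperbolic density of $\mathbb C\setminus\{0,1\}$ at $-1$ (see [19]) gives $\varrho=\Gamma(1/4)^4/(2\pi^2)\approx8.754$.

A sequence of triples $(D,h,\sigma)$ is called *regular* if $\inf D>0$ and

$$h(1+D\sigma_+)\mu\to0,\qquad\text{where }\mu=1+|\sigma|+\|J_\sigma\|.\tag{15}$$

The plant and $E$ stay fixed, and sequence indices are suppressed.

**Proposition 1.** Let $E$ have at least three points. Along a regular sequence, suppose that $\sigma\le\sigma_u$ and $\limsup h\gamma(D,\sigma)<\varrho$. Then, eventually, every rate smaller than $\sigma$ is realized.

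*Proof.* Fix $r\in(0,1)$ with $\limsup h\gamma<r\varrho$. There are constants $c_r,C_r>0$ such that

$$|1-\theta\Phi(z)|\ge c_r,\qquad|\Phi(z)|\le C_r|z|\qquad(|z|\le r,\ \theta\in E).$$

Fix $\eta=c_r/(8C_r)$ and put $\zeta=s+\sigma$. Let $F$ be the minimizer in (12) for

$$G(s)=(1+h\zeta/\eta)\,e^{D\zeta}\,\Phi^{-1}(hs).$$

Because $h\mu\to0$, we have $\|G(J_\sigma)\|\le(1+o(1))h\gamma/\varrho$. Hence $|F|\le r$ eventually. Define

$$W(s)=\Phi\!\left(\frac{e^{-D\zeta}F(s)}{1+h\zeta/\eta}\right),\qquad T(s)=\frac{W(s)}{hs}.\tag{16}$$

Then $W\equiv hs$, so $T$ and $(1-T)/\Delta$ are holomorphic on $\mathbb C_\sigma$. Also $|W|\le C_r|e^{-D\zeta}|/|1+h\zeta/\eta|$, so $e^{Ds}T\to0$ at infinity.

On $\mathbb C_\sigma$ we have $|e_\theta(hs)-\theta|\le h|s|e^{h\sigma_+}$. Consequently,

$$|\chi_\theta-(1-\theta W)|\le e^{h\sigma_+}C_r(\eta+h|\sigma|)<c_r/2$$

eventually. Thus $|\chi_\theta|\ge c_r/2$, and Lemma 1(ii) applies. ∎

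**Remark 2.** Fix $D>0$ and $0<\sigma<\sigma_u$, and let $h\to0$. Applying Proposition 1 at a slightly larger rate gives (4) for all delays in some interval $[D,D+h]$. So, under Assumption 1 alone, the stability conclusion of [1, Theorem 4] holds at any rate below $\sigma_u$, on an interval of delays, with a finite-dimensional controller.

With two admissible delays, no smallness of $h$ is needed.

**Proposition 2.** If $E=\{0,1\}$, then for all $D,h>0$ every rate $\sigma<\sigma_u$ is realized.

*Proof.* By Lemma 1(ii), it suffices to construct $T$ on an arbitrary $\mathbb C_\sigma$. Consider the entire function

$$\mathcal T(s,z)=z\int_0^1e^{-r(1-e^{-hs})z}dr .$$

For a node $p$, let $j_p=hp/(2\pi i)$ if this is an integer, and $j_p=0$ otherwise. The function $z_p(s)=(hs-2\pi ij_p)/(1-e^{-hs})$ is holomorphic near $p$, and $\mathcal T(s,z_p(s))=1$.

Choose a real, strictly proper rational $V$, without poles in $\overline{\mathbb C_\sigma}$, that matches $e^{Ds}z_p$ at each node with multiplicity. Put $T=\mathcal T(s,e^{-Ds}V)$. Then $T\equiv1$ and $e^{Ds}T\to0$ at infinity. Finally, $\chi_0=1$ and $\chi_1=\exp(-(1-e^{-hs})e^{-Ds}V)$ have no zeros. ∎

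### C. Decay Rate Analysis

We next show that no controller does substantially better than (16).

**Proposition 3.** Let $E$ have at least three points, and fix $\varepsilon\in(0,2]$. Along a regular sequence, suppose that some rate of at least $\sigma+\varepsilon/D$ is achievable.

(i) If $\varepsilon=2$, then $\limsup h\gamma(D,\sigma)\le C_0$, where $C_0$ depends only on $E$.

(ii) If $E=[0,1]$, or if $D\min_j(\operatorname{Re}p_j+\sigma)\to\infty$, then $\limsup h\gamma(D,\sigma)\le\varrho$.

*Proof.* Put $\sigma_1=\sigma+\varepsilon/D$, $\zeta=s+\sigma$ and $\zeta_1=s+\sigma_1$. Lemma 1(i) provides an admissible $T$ on $\mathbb C_{\sigma_1}$. By (15), we can choose $R$ with

$$R/\mu\to\infty,\qquad hR(1+D\sigma_+)\to0 .$$

All claims below hold eventually along the sequence.

*Step 1: A bound from three delays.* Fix $\vartheta\in E\cap(0,1)$ and define

$$\Lambda_0(z)=\frac{e_1(z)}{e_1(z)-e_\vartheta(z)},\qquad\Lambda(s)=\Lambda_0(hs)\chi_\vartheta(s).$$

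Direct computation gives $\Lambda-1=(\Lambda_0(hs)-1)\chi_1$.

The zeros of $e_1$, $e_\vartheta$ and $e_1-e_\vartheta$ are imaginary, with modulus at least $2\pi$. Hence $\Lambda_0$ is holomorphic and omits $0$ and $1$ on

$$\mathcal U=\{\operatorname{Re}z>0\}\cup\{|\operatorname{Im}z|<1\}.$$

The same holds for $\Lambda$ on $\mathcal V=\{s\in\mathbb C_{\sigma_1}:hs\in\mathcal U\}$. Both domains are simply connected.

Let $\Phi_0:\mathbb D\to\mathbb C\setminus\{0,1\}$ be a universal covering with $\Phi_0(0)=\Lambda_0(0)$. Let $\widetilde\Lambda_0$ be the lift of $\Lambda_0$ with $\widetilde\Lambda_0(0)=0$.

As real $s\to+\infty$, we have $\Lambda_0(hs)\to\infty$ and $\Lambda(s)/\Lambda_0(hs)=1+O(e^{-Ds})$. The hyperbolic density of $\mathbb C\setminus\{0,1\}$ is $O(1/|z|)$ at infinity. So the segment from $\Lambda_0(hs)$ to $\Lambda(s)$ has hyperbolic length $O(e^{-Ds})$. Lifting these segments from $\widetilde\Lambda_0(hs)$ gives a continuous lift of $\Lambda$ for large real $s$. It extends to a holomorphic lift $\widetilde\Lambda$ on $\mathcal V$.

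The difference $\delta(s)=\widetilde\Lambda(s)-\widetilde\Lambda_0(hs)$ satisfies $|\delta|\le2$ on $\mathcal V$, and $\delta(s)=O(e^{-Ds})$ as real $s\to+\infty$.

If $\sigma_1\le0$, then $\mathcal V=\mathbb C_{\sigma_1}$ and (PL) gives $|\delta e^{D\zeta_1}|\le2$.

If $\sigma_1>0$, then (PL) on $\mathbb C_0$ gives $|\delta e^{D\zeta_1}|\le2e^{D\sigma_1}$ on $\mathcal V$. Consider the half-disc $\operatorname{Re}\zeta_1>0$, $|\zeta_1|<1/h$, which lies in $\mathcal V$. On its diameter the bound is $2$, and its arc has harmonic measure at most $2h|\zeta_1|$. The two-constants theorem gives, for $|\zeta_1|\le4R$,

$$|\delta e^{D\zeta_1}|\le2e^{8hRD\sigma_1}\le3 .$$

In both cases $hs\to0$ uniformly for $|\zeta_1|\le4R$. If also $\operatorname{Re}\zeta_1\ge2/D$, then $|\delta|\le3e^{-2}$. Both lifts then lie in $\{|z|\le\frac12\}$, where $\Phi_0$ is Lipschitz. Moreover,

$$W=\frac{\Lambda_0(hs)-\Lambda}{\Lambda_0(hs)e_\vartheta(hs)},$$

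and the denominator tends to $\vartheta/(1-\vartheta)$. Thus there is $C_0\ge1$, depending only on $\vartheta$, such that

$$|W(s)|\le C_0e^{-D\operatorname{Re}\zeta_1}\qquad(\operatorname{Re}\zeta_1\ge2/D,\ |\zeta_1|\le4R).\tag{17}$$

If $\varepsilon=2$, apply (13) to $F=e^{D\zeta}W\equiv hse^{D\zeta}$. This gives $h\gamma\le C_0(1+o(1))$ and proves (i).

*Step 2: $W$ takes values in the fixed domain $\Omega$.* We claim that $W(s)\in\Omega$ whenever $\operatorname{Re}\zeta_1\ge\varepsilon/D$ and $|\zeta_1|\le2R$.

Otherwise, along a subsequence, there are points $s'$ in this region and $\theta'\in E$ with $\theta'W(s')=1$. Since $|W(s')|\ge1$, (17) shows that $z'=D(\operatorname{Re}s'+\sigma_1)$ is bounded. Passing to a subsequence, we have $z'\to z_\infty\ge\varepsilon$ and $\theta'\to\theta\in E$.

Rescale by $s=-\sigma_1+i\operatorname{Im}s'+z/D$, with $\operatorname{Re}z>0$ and $|z|<RD$. These domains exhaust the right half-plane. The rescaled functions $\Lambda$ omit $0$ and $1$, and $W$ is an affine function of $\Lambda$ with convergent coefficients. By Montel's theorem and (17), a subsequence of the rescaled functions $W$ converges locally uniformly to a holomorphic $W_\infty$. The limit satisfies $W_\infty(z)\to0$ as $\operatorname{Re}z\to\infty$.

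The zero-free functions $\chi_{\theta'}$ converge to $1-\theta W_\infty$. This limit vanishes at $z_\infty$ but not identically, contradicting Hurwitz's theorem.

*Step 3: Lifting and interpolation.* By Step 2, $W=\Phi\circ\widetilde W$ near the closed half-disc $\operatorname{Re}\zeta\ge0$, $|\zeta|\le R$, where $\widetilde W$ is holomorphic and $|\widetilde W|<1$.

Put $\kappa=3+\log C_0$. On the convex part $\operatorname{Re}\zeta\ge\kappa/D$ of the half-disc, (17) gives $|W|<1$. Choose the lift that equals $\Phi^{-1}\circ W$ there. Then $F=e^{D\zeta}\widetilde W$ satisfies $|F|\le1$ on the diameter and $|F|\le e^\kappa$ on the whole half-disc. By (13),

$$\|F(J_\sigma)\|\le1+o(1).$$

Under either hypothesis of (ii), $\widetilde W=\Phi^{-1}\circ W$ near every node. In the first case this holds because $\Phi$ is injective. In the second, all nodes lie in $\operatorname{Re}\zeta>\kappa/D$. Therefore

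$$F(J_\sigma)=e^{D(J_\sigma+\sigma I)}\Phi^{-1}(hJ_\sigma)=\frac h\varrho\,J_\sigma e^{D(J_\sigma+\sigma I)}\big(I+O(h\mu)\big).$$

Hence $h\gamma\le(1+o(1))\varrho$. ∎

For $E$ with at least three points, define

$$\sigma_0=\sup\{\sigma:\ h\gamma(D,\sigma)\le\varrho(E)\},\qquad\bar\sigma=\min\{\sigma_0,\sigma_u\}.\tag{18}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $E$ have at least three points. Fix $D_0>0$, and suppose that $m(1)\ne0$ or $D_0>1/\lambda$. For every $\varepsilon\in(0,1)$ there is $h_0>0$ such that the following hold for all $0<h<h_0$ and all $D\ge D_0$.

(i) The rate $\bar\sigma-\varepsilon/D$ is realized by a controller (3), with estimate (4).

(ii) If $E=[0,1]$, so that $\varrho=4$, then

$$|\sigma^*-\bar\sigma|\le\varepsilon/D.\tag{19}$$

(iii) For general $E$, we have $\sigma^*\le\bar\sigma+C_E/D$, where $C_E$ depends only on $E$.

*Proof.* It suffices to prove that the claims hold eventually along any sequence with $h\to0$ and $D\ge D_0$.

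There are no nodes for $\sigma\le-\beta$, so $\bar\sigma\ge-\beta$. For $\sigma>0$, Lemma 2(ii) gives $\gamma\ge|p_*|e^{D\sigma}$. Hence $D(\sigma_0)_+\le\log(1/h)+C$.

Next, there are $c>0$ and $T_1>1/\lambda$ such that $\gamma(D,\sigma)\ge ce^{T_1\sigma}$ for all large $\sigma$ and all $D\ge D_0$. If $D_0>1/\lambda$, take $T_1=D_0$. If $m(1)\ne0$, choose $D_1\in(0,D_0]$ with $k(D_1)\ne0$. Then Lemma 3 and monotonicity in $D$ allow $T_1=D_1+1/\lambda$. It follows that

$$e^{(\sigma_0)_+/\lambda}\le Ch^{-1/(\lambda T_1)},\qquad 1/(\lambda T_1)<1 .$$

By Lemma 2(iii), every choice of rates with $-\beta-1/D\le\sigma\le\sigma_0+O(1/D)$ gives a regular sequence.

By Lemma 2(ii), for $x>0$,

$$h\gamma(D,\bar\sigma-x/D)\le e^{-x}\varrho,\qquad h\gamma(D,\sigma_0+x/D)\ge e^x\varrho .$$

The first inequality with $x=\varepsilon/2$, together with Proposition 1, proves (i).

For $E=[0,1]$, use the second inequality with $x=\varepsilon/2$, and Proposition 3(ii) with $\varepsilon/2$ in place of $\varepsilon$. This gives $\sigma^*\le\sigma_0+\varepsilon/D$. Since $\sigma^*\le\sigma_u$ by Lemma 1(i), claim (ii) follows.

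For (iii), choose $x>0$ with $e^x\varrho>C_0$. Proposition 3(i) gives the claim with $C_E=x+2$. ∎

**Theorem 2.** Let $(A,B)$ be controllable, let Assumption 2 hold, and fix $D>0$ with $m(1)k(D)\ne0$. For $E=[0,1]$ and $h\to0$,

$$\Big(D+\frac1\lambda\Big)\sigma^*=\log\frac4{h\,|m(1)k(D)|}-(n-1)\log\frac{2\log(1/h)}{D+1/\lambda}+o(1).\tag{20}$$

For any other $E$ with at least three points, (20) holds with $O(1)$ in place of $o(1)$.

*Proof.* Here $\nu=n$ and $\sigma_u=\infty$. By (14) and (18), $\sigma_0\to\infty$ and

$$(D+1/\lambda)\sigma_0+(n-1)\log(2\sigma_0)=\log\frac{\varrho}{h|m(1)k(D)|}+o(1).$$

In particular, $\sigma_0\sim\log(1/h)/(D+1/\lambda)$. Substitute this into the second term and apply Theorem 1 with $D_0=D$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, let $E$ have at least three points, and fix $\sigma\in(-\beta,\sigma_u)$. Suppose that $D\to\infty$ and $h\gamma(D,\sigma)\to c\in(0,\infty)$.

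(i) If $c<\varrho(E)$, then for large $D$ some rate larger than $\sigma$ is realized.

(ii) If $c>\varrho(E)$, then for large $D$ the rate $\sigma$ is not achievable.

*Proof.* Since $\gamma\ge|p_*|e^{D(\beta+\sigma)}$, the width $h$ is exponentially small in $D$. So all rates $\sigma'=\sigma+x/D$, with $x$ fixed, give regular sequences. We first show that

$$\gamma(D,\sigma+x/D)/\gamma(D,\sigma)\to e^x.\tag{21}$$

Form the matrix (10) on all zeros of $s\Delta$ in $\overline{\mathbb C_\sigma}$, with $b_j^2=2(\operatorname{Re}p_j+\sigma')_+$. This matrix $J(\sigma')$ has fixed eigenvalues and is continuous in $\sigma'$. For $\sigma'$ near $\sigma$, it is the direct sum of $J_{\sigma'}$ and a possibly empty diagonal block. The eigenvalues of that block lie on $\operatorname{Re}s=-\sigma$.

By Cauchy's formula, the eigenvalues on this line contribute $O(e^{D\beta'})$ to $J(\sigma')e^{DJ(\sigma')}$, for any fixed $\beta'\in(-\sigma,\beta)$. This is negligible compared with $|p_*|e^{D\beta}$.

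For functions $G$ that vanish near these eigenvalues, $\|G(J(\sigma'))\|$ is a seminorm on the fixed finite-dimensional space of jets at the nodes in $\mathbb C_\sigma$. It depends continuously on $\sigma'$ and is a norm at $\sigma'=\sigma$. Hence $\|G(J(\sigma'))\|/\|G(J(\sigma))\|\to1$ uniformly over nonzero jets. This proves (21).

If $c<\varrho$, choose $x>0$ with $ce^x<\varrho$ and apply Proposition 1 at $\sigma+x/D$.

If $c>\varrho$, choose $\varepsilon\in(0,1)$ with $ce^{-\varepsilon}>\varrho$. The nodes at rate $\sigma-\varepsilon/D$ eventually stay a fixed distance from the boundary line. If $\sigma$ were achievable along a subsequence, Proposition 3(ii) would give $ce^{-\varepsilon}\le\varrho$, a contradiction. ∎

**Remark 3.** For $\beta>0$, taking $\sigma=0$ in Theorem 3 gives the threshold for stabilization itself. Suppose that a simple real zero $\beta$ is the only zero of $\Delta$ in the open right half-plane. Then $\gamma(D,0)=\beta e^{\beta D}$, so the widest stabilizable delay interval starting at $D$ has length asymptotic to $4e^{-\beta D}/\beta$.

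## IV. Example

The following values are obtained in closed form. Consider

$$\dot X=X+\int_0^1u\,dx,\qquad u_t=u_x+m\,u(0,t),\qquad u(1,t)=U(t-\tau),\qquad m=\frac e{e-1}.$$

Here $g(x)=1-e^{1-x}$ and $B=1/(e-1)$, so $(A,B)$ is controllable. Also $\ell=-m$ and

$$\Delta(s)=(s-1)\Big(1-m\,\frac{1-e^{-s}}s\Big).$$

The second factor is strictly increasing on the real axis and has a simple zero at $s=1$. A nonreal zero $x+i\omega$ with $x\ge0$ would satisfy $0<|\omega|\le m<\pi$ and

$$me^{-m}=\frac\omega{\sin\omega}\,e^{-\omega\cot\omega}>e^{-1},$$

which is impossible. Thus the PIDE and the ODE each contribute the unstable mode $1$, and

$$J_0=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad\gamma(D,0)=e^D\Big(1+D+\sqrt{(1+D)^2+1}\Big).$$

By Theorem 3, the stabilization threshold for $[D,D+h]$ is $h\sim2e^{-D}/D$ as $D\to\infty$. For the three delays $D$, $D+h/2$, $D+h$, it is $h\sim c\,e^{-D}/D$ with $c\approx4.377$. By Proposition 2, any two delays can be handled at any rate.

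Since $\ell<0$, we have $k(D)>0$ for all $D>0$. For $D\le1$, $k(D)=(me^{mD}-e^D)/(m-1)$. For each fixed $D$ and the interval $[D,D+h]$, Theorem 2 gives

$$\sigma^*=\frac1{D+1}\log\frac4{h\,m\,k(D)}+o(1)\qquad(h\to0).$$

## V. Conclusion

We have extended the stabilization theorem of [1] to an uncertain input delay. Under the hypotheses of Theorem 1, the optimal LTI decay rate over a short delay interval is determined up to $o(1/D)$ by one explicit matrix norm. Finite-dimensional controllers attain it to the same accuracy.

The optimality statements are asymptotic in $h$ and concern LTI controllers only. For delay sets other than intervals, the sharp constant is proved only in the large-delay regime of Theorem 3. We have not bounded the controller order or the overshoot $\tilde c$.

## VI. Appendix

### A. Proof of Lemma 1

In the coordinates (6), the transfer function from $w$ to the state is

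$$\mathcal G(s)=\frac{e^{-s/\lambda}}{\varphi(s)}\Big((sI-A)^{-1}B,\ e^{sx/\lambda}\Big).$$

The least common denominator of $(sI-A)^{-1}B$ is $\mathfrak a$. So the poles of $\mathcal G$ are exactly the zeros of $\Delta$, with the same orders.

*Part (i).* An uncontrollable mode of (5) is unaffected by the input, so (a) forces $\sigma<\sigma_u$.

Put $S_\tau=(1+e^{-s\tau}L)^{-1}$. By (b), $LS_\tau$ and $\mathcal GS_\tau$ extend to bounded holomorphic functions on $\mathbb C_\sigma$. So does $S_\tau=1-e^{-s\tau}LS_\tau$.

Take $T=e^{-Ds}LS_D$. Then $(1-T)/\Delta=S_D/\Delta$ is holomorphic. For $\tau=D+h\theta$,

$$\chi_\theta\,\big(S_\tau+e^{-Ds}LS_\tau\big)=1,$$

so $\chi_\theta$ has no zeros.

*Part (ii).* Fix $\sigma'<\sigma$. Let $\mathfrak p$ be the monic polynomial whose zeros are those of $\Delta$ in $\overline{\mathbb C_{\sigma'}}$, and let $q=\deg\mathfrak p$.

We first construct the measurement, by the usual modal decomposition [20]. In (6), the signal $\alpha(1,\cdot)$ solves a Volterra equation of the second kind with kernel $\ell$. Hence, on bounded time intervals, the state depends boundedly on the initial state and on $w\in L^2$. For $w=0$, this signal belongs to $H^1_{\rm loc}[0,\infty)$, so the open-loop semigroup is eventually compact.

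By [21, Sec. V.3], there is a finite-rank spectral projection $P$ with two properties. The restricted generator $A_P$ has its spectrum in $\overline{\mathbb C_{\sigma'}}$. On $\ker P$, the semigroup has growth bound smaller than $-\sigma'$.

Fix a large real $s_0$. For smooth $w$, the function $\mathcal X-w\,\mathcal G(s_0)$ satisfies the homogeneous boundary condition, with source $(s_0w-\dot w)\mathcal G(s_0)$. Applying $P$, and extending to all $w$ by density, gives

$$\tfrac d{dt}P\mathcal X=A_PP\mathcal X+B_Pw,\qquad B_P=(s_0I-A_P)P\mathcal G(s_0).$$

The same identity shows that $(I-P)\mathcal G$ has no poles in $\overline{\mathbb C_{\sigma'}}$.

The pair $(A_P,B_P)$ is controllable. To see this, choose $K$ such that $A+BK$ has its spectrum in $\operatorname{Re}s<-\sigma'$, which is possible because $\sigma'<\sigma_u$. In (6), choose $w$ so that $\alpha(1,t)=Ke^{(A+BK)t}Z(1/\lambda)$. This is legitimate because $Z(1/\lambda)$ is determined by the initial state. Then $e^{\sigma't}\mathcal X(t)\to0$ for every initial state, which excludes an uncontrollable eigenvalue of $A_P$.

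Comparing the poles of $P\mathcal G$ and $\mathcal G$ now gives $\det(sI-A_P)=\mathfrak p$. If $q=0$, then $U=0$ suffices. Otherwise, choose $C_P$ with $C_P(sI-A_P)^{-1}B_P=1/\mathfrak p$, and set $Y=C_PP\mathcal X$. This has the form required in (3).

Next we construct the controller. The functions $(1-T)(s+\sigma+1)^q/\mathfrak p$ and $e^{Ds}T$ are real and holomorphic on $\mathbb C_{\sigma'}$. They are continuous on its closure, including infinity, where their values are $1$ and $0$. They are therefore uniform limits of real rational functions without poles in $\overline{\mathbb C_{\sigma'}}$. The approximants of $e^{Ds}T$ can be given relative degree larger than $q$, by multiplying by $(1+\epsilon(s+\sigma))^{-q-1}$ with small $\epsilon>0$.

We obtain real polynomials $c_0,c_1,c_2$, with $\deg c_1<\deg c_0$, such that $\mathfrak pc_0/c_2$ approximates $1-T$ and $c_1/c_2$ approximates $e^{Ds}T$. The functions $\chi_\theta$ are bounded away from zero on $\overline{\mathbb C_{\sigma'}}$, uniformly in $\theta\in E$. For close enough approximations,

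$$\mathfrak p(s)c_0(s)+e^{-s\tau}c_1(s)\ne0\qquad(s\in\overline{\mathbb C_{\sigma'}},\ \tau\in D+hE).\tag{22}$$

Let (3) be the companion realization of $-c_1/c_0$.

The vector $y=(P\mathcal X,\xi)$, extended by zero to $t<0$, satisfies a retarded equation

$$\dot y=A_0y+A_1y(t-\tau)+B_0w_0,\qquad w_0(t)=d(t)+v(t/\tau,0)\mathbf 1_{t<\tau}.$$

Its characteristic function is a constant multiple of (22). By compactness, there is $\sigma''>\sigma'$ such that

$$\|(sI-A_0-e^{-s\tau}A_1)^{-1}\|\le C/(1+|s|)\quad\text{on }\overline{\mathbb C_{\sigma''}},$$

uniformly in $\tau$. We take $\sigma''$ smaller than the decay rate on $\ker P$.

For $\varsigma\in\{\sigma',\sigma''\}$, the Paley–Wiener theorem bounds $e^{\varsigma t}y$ in $L^2$ by $C(\|y(0)\|+\|e^{\varsigma t}w_0\|)$. The equation then gives the same bound in $H^1$, and hence in $L^\infty$. This controls $U$, $v$ and $w$.

Finally, splitting time into unit intervals gives, for some $\varsigma_1>\sigma''$,

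$$\|(I-P)\mathcal X(t)\|\le Ce^{-\varsigma_1t}\|\mathcal X(0)\|+C\sum_{0\le j\le t}e^{-\varsigma_1(t-j)}\|w\|_{L^2(j,j+1)} .$$

Taking $\varsigma=\sigma'$ proves (b). Taking $\varsigma=\sigma''$ and $d=0$ proves (a) and (4) at rate $\sigma'$. ∎

### B. Proof of Lemma 3

The resolvent kernel of $\ell$ has locally bounded variation. Hence $k$ is Lipschitz on $[0,D]$, and $k^{(\nu)}$ has bounded variation there. Also $k(t)\sim t^{\nu-1}/(\nu-1)!$ as $t\downarrow0$, which proves the last claim.

Put $y_\sigma=(\frac d{dt}+2\sigma)^\nu k$ for $t>0$. Then

$$\frac{(s+2\sigma)^\nu}{\Delta(s)}=1+\hat y_\sigma(s),\qquad y_\sigma=(2\sigma)^\nu k+O(\sigma^{\nu-1})\ \text{ on }[0,D],$$

and the variation of $y_\sigma$ on $[0,D]$ is $O(\sigma^\nu)$.

Let $\mathfrak q=\mathfrak a/(s+2\sigma)^\nu$. On $\mathbb C_\sigma$, we have $\mathfrak q=O(1)$ and $s(1-\mathfrak q)=O(\sigma)$. On the line $s=-\sigma+i\omega$, uniformly in $\omega$,

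$$|\mathfrak q|=1+o(1),\qquad s(\varphi-1)=m(1)e^{-s/\lambda}(1+o(1)),\tag{23}$$

where the second relation follows from (8).

*Upper bound.* Define

$$Q(s)=1+\int_0^Dy_\sigma(t)e^{-st}dt-\frac{(2\sigma)^{\nu-1}k(D)e^{-Ds}}{1+(s+\sigma)/\sigma^2},\qquad V=s-s\varphi\,\mathfrak q\,Q .$$

Then $V\equiv s$. Also $V=s\varphi\mathfrak q\,(1+\hat y_\sigma-Q)=O(se^{-Ds})$ as real $s\to+\infty$.

On the line $s=-\sigma+i\omega$,

$$Q=-(2\sigma)^{\nu-1}e^{-Ds}\Big[k(D)\Big(\frac{2\sigma}s+\frac1{1+i\omega/\sigma^2}\Big)+o(1)\Big].$$

The inner parenthesis has modulus at most $1+o(1)$. For $|\omega|\le\sigma^{3/2}$ this follows from $|2\sigma/s+1|=1$. For larger $|\omega|$ it follows from $2\sigma/s=o(1)$.

Now write

$$V=s(1-\mathfrak qQ)-\mathfrak qQ\,s(\varphi-1).$$

Both terms are bounded on $\mathbb C_\sigma$, and the first is $O(\sigma^{\nu+1}e^{\sigma D})$. By (23) and the maximum principle, $\sup_{\mathbb C_\sigma}|V|$ is at most the right side of (14). By (PL), the interpolant $e^{D(s+\sigma)}V\equiv se^{D(s+\sigma)}$ obeys the same bound. Equation (12) gives the upper bound.

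*Lower bound.* Choose $R=e^{3\sigma/(4\lambda)}+O(1)$ such that $m(1)e^{-iR/\lambda}$ is a positive multiple of $i$. We claim that $|s\varphi|\ge|s|/2$ on the rays $s=x\pm iR$, $x\ge-\sigma$.

For $x\ge-\sqrt\sigma$, (8) gives $|s(\varphi-1)|\le R/2$. For $-\sigma\le x<-\sqrt\sigma$, (8) gives $s(\varphi-1)=m(1)e^{-s/\lambda}(1+o(1))$. This has positive imaginary part on the upper ray, so $|s\varphi|\ge R\ge|s|/2$ there. The lower ray follows by symmetry.

On the segment $s=-\sigma+i\omega$, $|\omega|\le R$, (23) gives $|s\varphi|=(1+o(1))|m(1)|e^{\sigma/\lambda}$.

Put

$$\mathcal K(s)=\frac{(s+2\sigma)^{\nu-2}}{s\Delta(s)}=\frac1{\mathfrak q\,s\varphi\,(s+2\sigma)^2}.$$

Let $\Sigma$ be the sum of the residues of $se^{D(s+\sigma)}\mathcal K$ in the half-strip $\operatorname{Re}s>-\sigma$, $|\operatorname{Im}s|<R$. This sum is unchanged if $se^{D(s+\sigma)}$ is replaced by its minimal interpolant, whose norm is $\gamma$. Integrating over the boundary of the half-strip gives

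$$|\Sigma|\le\gamma\Big[\frac{(1+o(1))e^{-\sigma/\lambda}}{2\sigma|m(1)|}+O(R^{-2})\Big].\tag{24}$$

The term $O(R^{-2})$ is negligible compared with the first.

To evaluate $e^{-D\sigma}\Sigma$, integrate $e^{Ds}s\mathcal K$ around the rectangle cut from the half-strip by $\operatorname{Re}s=\beta+1$. The left side contributes $O(\sigma e^{-\sigma/\lambda})$, and the horizontal sides contribute $O(\sigma R^{-2})$. Up to $O(1/R)$, the right side equals the inverse Laplace transform of $(1+\hat y_\sigma)/(s+2\sigma)^2$ at time $D$. This is

$$De^{-2\sigma D}+\int_0^Dte^{-2\sigma t}y_\sigma(D-t)\,dt=(2\sigma)^{\nu-2}\big(k(D)+o(1)\big).$$

Hence $\Sigma=e^{D\sigma}(2\sigma)^{\nu-2}(k(D)+o(1))$. Substituting this into (24) gives the lower bound in (14). ∎
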